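# Limits of Plug-and-Play Model Predictive Control under asymmetric constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-and-play predictive controller of Riverso, Farina and Ferrari-Trecate accepts a subsystem when a local linear program (LP) returns a robust control invariant set. In this paper we compare the strongest coupling accepted by this LP with the strongest coupling for which a suitable invariant set exists, for controllable linear subsystems with polytopic constraints. The ratio is at most $k$ against sets that can be steered to the origin in $k$ steps, for $k$ at least the controllability index. Without this restriction, it is at most a dimension-dependent constant times the asymmetry $\sigma$ of the constraints. Subsystems with two states and box constraints attain the first bound in the limit and the second up to a constant.

Richer parametrizations do not remove the loss. For each $n\ge3$ we give a stable cascade of tanks with $n$ states on which every policy whose terms involve at most $r$ past coupling values loses a factor of at least $\sigma^{1-1/(n-1)}/(108n^7r^2)$, even with offsets and time variation. Finally, a modified LP lowers the factor $k$ to $(k+1)/2$ with a set described by polynomially many inequalities. For fixed odd $k\ge3$, any smaller constant requires $2^{\Omega(n^{1/3})}$ inequalities on some subsystems with $n$ states.

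## 1 Introduction

Large plants change during their life, as units are connected, replaced or removed. Recomputing a central controller after each change is often impractical. This motivates plug-and-play (PnP) design, where a local controller is synthesized from the model of one subsystem and from data of its predecessors, i.e. the subsystems whose states enter its dynamics.

For constrained linear systems, Riverso, Farina and Ferrari-Trecate [1, 2] obtained PnP schemes from tube Model Predictive Control (MPC), by regarding coupling as a bounded disturbance. In [1] the tube is a Robust Control Invariant (RCI) set, parametrized as a Minkowski sum following [3] and computed by an LP. If the LP is infeasible, the subsystem is rejected. It is therefore important to know how much stronger a coupling could have been accepted with a different tube.

The LP adds up responses to single disturbances. Affine disturbance feedback [4], translated invariant sets [5] and parameterized tubes [6] share this structure, while polynomial policies [7] let a bounded number of disturbances interact. Affine policies are optimal for a class of scalar problems [8]. On the other hand, nonlinear controllers can outperform linear ones against persistent disturbances [9], and in two-stage optimization the loss of affine policies can grow with the dimension [10]. For implicit RCI sets a weak completeness result is given in [11], and verifying control invariance of a polytope given by inequalities is coNP-complete [12]. To our knowledge, no earlier work determines the loss of the LP in [1], or shows that every fixed polynomial degree has an unbounded loss in a fixed state dimension.

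We show that the decisive quantity is the asymmetry $\sigma$ of the constraints about the origin. It is large, for instance, when a pump operates close to zero flow. We obtain three results.

First, the worst-case loss of the LP is exactly $k$ against tubes that settle in $k$ steps, for $k$ at least the controllability index. In fixed dimension the loss grows at most linearly in $\sigma$. Two states and three inputs suffice to make both bounds tight.

Second, the LP in [1] forces the zero disturbance to produce the zero response. Dropping this requirement repairs our two-state example, but not the method. In dimension $n\ge3$, a loss of order $\sigma^{1-1/(n-1)}$ can persist for all policies with a bounded number of interacting disturbances.

Third, the factor $k$ can be reduced to $(k+1)/2$ with a tube whose implicit representation has polynomial size. For odd $k$ and growing dimension this constant is optimal among all polyhedral RCI sets of polynomial size. No complexity assumption is used.

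Section 2 defines the quantities to be compared. Section 3 gives the guarantees and the modified LP, and Section 4 shows that general tubes support PnP operations. The lower bounds are in Section 5, and Section 6 lists what remains open. The longer proofs are in the Appendix.

**Notation.** We write $a:b=\{a,\dots,b\}$, $(a)_+=\max\{a,0\}$ and $\mathbb B=[-1,1]^n$. Minkowski sum and difference are $\oplus$ and $\ominus$, the support function of $\mathbb S$ is $h_{\mathbb S}$, the Euclidean norm is $|\cdot|$, and $\mathbf 1$ is a vector of ones. The *size* of a polyhedron is the least number of inequalities in a linear description of it, where auxiliary variables and equations are free.

**Definition 1 (RCI set).** Consider $x^+=Ax+Bu+w$ with $u\in\mathbb U$. A nonempty set $\mathbb Z$ is RCI for $\mathbb D$ if each $x\in\mathbb Z$ admits $u\in\mathbb U$ with $Ax+Bu+\mathbb D\subseteq\mathbb Z$.

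## 2 Tubes and admissible coupling

We consider the subsystems

$$x_{[i]}^+=A_{ii}x_{[i]}+B_iu_{[i]}+\sum_{j\in\mathcal N_i}A_{ij}x_{[j]},\qquad x_{[i]}\in\mathbb X_i,\quad u_{[i]}\in\mathbb U_i,$$

where $\mathcal N_i$ is the set of predecessors of $i$. The following assumption of [1] holds throughout.

**Assumption 1.** Each pair $(A_{ii},B_i)$ is controllable. The sets $\mathbb X_i$ and $\mathbb U_i$ are polytopes with the origin in their interior.

The coupling term ranges in $\mathbb W_i=\bigoplus_{j\in\mathcal N_i}A_{ij}\mathbb X_j$. We fix a subsystem with $\mathbb W_i\neq\{0\}$, drop its index, and multiply its coupling matrices by $\gamma>0$:

$$x^+=Ax+Bu+w,\qquad x\in\mathbb X\subset\mathbb R^n,\quad u\in\mathbb U\subset\mathbb R^m,\quad w\in\gamma\mathbb W. \tag{1}$$

Let $\nu$ be the controllability index. Put $y=(x,u)$ and $\mathbb Y=\mathbb X\times\mathbb U=\{y:Cy\le\mathbf 1\}$, where $C$ has $p$ rows. The *asymmetry* is the least $\sigma\geq 1$ such that $-\mathbb Y\subseteq\sigma\mathbb Y$. A trajectory with $w\equiv0$ is called *nominal*.

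**Definition 2.** A *tube* for $\mathbb D$ is a compact convex RCI set $\mathbb Z$ with $\mathbb D\subseteq\mathbb Z\subseteq\mathbb X$. It *settles in $k$ steps* if each of its points is steered to the origin in $k$ steps by a nominal trajectory in $\mathbb Y$. It is *strict* if these properties hold with $\theta\mathbb Y$ in place of $\mathbb Y$, for some $\theta<1$.

Let $\gamma^\star$ be the supremum of the values $\gamma$ for which $\gamma\mathbb W$ has a tube. Let $\gamma^\star_k$ be the same supremum over tubes that settle in $k$ steps. No causal controller with $x(0)=0$ and $u(0)=0$ can keep the constraints in (1) for $\gamma>\gamma^\star$, since the closed convex hull of its reachable states would be a tube.

The LP of [1, Section 3] can be written as follows. The designer chooses a horizon $k\ge\nu$ and points $z^1=0,z^2,\dots,z^q$ whose convex hull $\mathbb D$ contains $\gamma\mathbb W$ in its interior. The unknowns are $\alpha\in[0,1)$ and nominal trajectories $y^f=(x^f,u^f)$ with $x^f(0)=z^f$ and $y^1\equiv0$. They must satisfy

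$$x^f(k)\in\alpha\mathbb D\quad\text{for all }f,\qquad \sum_{s=0}^{k-1}\max_f c^Ty^f(s)<1-\alpha\quad\text{for all rows }c^T\text{ of }C. \tag{2}$$

Let $\gamma^{\rm LP}$ be the supremum of the values $\gamma$ for which (2) is feasible for *some* horizon and *some* choice of points.

We also consider a much wider class of designs.

**Definition 3.** A policy $u(t)=\pi_t(w(0),\dots,w(t-1))$, with $x(0)=0$, has *order* $r\ge1$ if each $\pi_t$ is a sum of arbitrary functions, each depending on at most $r$ of the vectors $w(s)$. It *tolerates* $\gamma$ if $y(t)\in\mathbb Y$ at all times and for all sequences in $\gamma\mathbb W$. It is *anchored* if $w\equiv0$ gives $x(t)\to0$.

Affine and separable policies have order one, and polynomial policies of degree $r$ have order $r$. For an MPC scheme, the definition concerns the policy that certifies constraint satisfaction, including its terminal law. It does not concern the receding-horizon closed loop.

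**Lemma 1.** If (2) is feasible, every $w\in\gamma\mathbb W$ is the initial state of a nominal trajectory $y^w(t)\to0$, with $y^0\equiv0$ and

$$\sum_{t\ge0}\ \sup_{w}\,(c^Ty^w(t))_+\le1\qquad\text{for all rows }c^T. \tag{3}$$

In particular, an anchored policy of order one tolerates $\gamma$.

*Proof.* For $w\ne0$, a convex combination of the $y^f$ steers $w$ into $\alpha\mathbb D$. Repeat with the trajectories scaled by $\alpha,\alpha^2,\dots$. The maxima in (2) are nonnegative, so summing the geometric series gives (3). The policy is $u(t)=\sum_{s<t}u^{w(s)}(t-1-s)$. ∎

**Problem $\mathcal P$.** Determine how large $\gamma^\star/\gamma^{\rm LP}$ and $\gamma^\star_k/\gamma^{\rm LP}$ can be, and how much of this loss other parametrizations can recover.

## 3 Guarantees for synthesis by linear programming

Strictness and a full-dimensional disturbance set cost arbitrarily little.

**Lemma 2.** Let $\mathbb Z$ be a tube for $\gamma\mathbb W$ and let $0<\gamma'<\gamma$. For all small $\omega>0$, the set $\mathbb D=\gamma'\mathbb W\oplus\omega\mathbb B$ has a strict tube. This tube settles in $k\ge\nu$ steps if $\mathbb Z$ does.

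*Proof.* Choose $K$ with $(A+BK)^\nu=0$ and take

$$\frac{\gamma'}{\gamma}\,\mathbb Z\ \oplus\ \omega\bigoplus_{s=0}^{\nu-1}(A+BK)^s\mathbb B.$$

Apply the scaled inputs of $\mathbb Z$ to the first summand and the gain $K$ to the second. ∎

**Theorem 1.** Under Assumption 1,

$$\text{(i)}\quad\gamma^\star_k\le k\,\gamma^{\rm LP}\ \text{ for all }k\ge\nu,\qquad\qquad\text{(ii)}\quad\gamma^\star\le n(2n+1)\sqrt{2\pi(n+m)}\;\sigma\,\gamma^{\rm LP}.$$

The proof is in Appendix A.

### 3.1 A linear program based on pairs of disturbances

Bound (i) can be improved by splitting each disturbance into two halves. One half is handled together with the previous disturbance, and the other together with the next.

Let $\mathbb D=\gamma\mathbb W\oplus\omega\mathbb B$ and let $\frac12\mathbb D$ be the convex hull of $w^1=0,w^2,\dots,w^q$. For vectors $b_0,\dots,b_k\ge0$, set $\mathbb F_{k+1}=\{0\}$ and

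$$\mathbb F_s=\{x:\ \exists u,\ C(x,u)\le b_s,\ Ax+Bu\in\mathbb F_{s+1}\},\qquad s\in1:k.$$

We look for such vectors and for inputs $u^1=0,u^2,\dots,u^q$ with

$$\sum_{s=0}^kb_s<\mathbf 1,\qquad C(w^f,u^f)\le b_0,\qquad Aw^f+Bu^f+w^{f'}\in\mathbb F_1\quad\text{for all }f,f'. \tag{4}$$

This is an LP with one nominal trajectory for each pair $(f,f')$.

**Theorem 2.** If (4) holds, then $\mathbb Z=\frac12\mathbb D\oplus\mathbb F_1\oplus\dots\oplus\mathbb F_k$ is a strict tube for $\mathbb D$, of size at most

$$\operatorname{size}(\mathbb W)+2n+p\,k(k+1)/2.$$

If $k\ge\nu$ and $\gamma<2\gamma^\star_k/(k+1)$, then (4) is feasible for small $\omega>0$.

*Proof.* Write $z\in\mathbb Z$ as $\sum_f\lambda_fw^f+\sum_sx_s$, with convex weights $\lambda_f$ and $x_s\in\mathbb F_s$. Let $u_s$ be an input witnessing $x_s\in\mathbb F_s$, and put $u=\sum_f\lambda_fu^f+\sum_su_s$. Then $C(z,u)\le\sum_sb_s<\mathbf 1$. For $w\in\mathbb D$,

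$$Az+Bu+w=\frac w2+\Big(\sum_f\lambda_f(Aw^f+Bu^f)+\frac w2\Big)+\sum_{s=1}^k(Ax_s+Bu_s)\in\mathbb Z.$$

Moreover $\mathbb D\subseteq\mathbb Z$, because $\frac12\mathbb D\subseteq\mathbb F_1$ and $0\in\mathbb F_s$. The description of $\mathbb F_s$ uses $p(k-s+1)$ inequalities, which gives the size.

For the last claim, Lemma 2 provides a strict tube for $\frac{k+1}2\mathbb D$ that settles in $k$ steps within $\theta\mathbb Y$. It contains each point $(k+1)w^f$. Take the inputs that keep these points in the tube, with the zero input for $f=1$, and the settling trajectories of their successors. Divided by $k+1$, they solve (4) with $b_s=\theta\mathbf 1/(k+1)$. ∎

**Remark 1.** As in [1], the design and the invariance law use a list of vertices. The tube constraint in the MPC problem does not, since $\operatorname{size}(\mathbb W)$ is at most the total number of state constraints of the predecessors.

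## 4 Plug-and-play operations with general tubes

We now check that couplings below $\gamma^\star$ can be used within the architecture of [1]. Suppose each subsystem has a strict tube $\mathbb Z_i$, with parameter $\theta_i$, for a convex set $\mathbb D_i$ containing $\mathbb W_i$ in its interior. Select an invariance input in $\theta_i\mathbb U_i$ at each boundary point of $\mathbb Z_i$. Extend this selection to a positively homogeneous law $\bar\kappa_i$, as is customary in set-theoretic control [13].

The local controller is

$$u_{[i]}=v_{[i]}+\bar\kappa_i(x_{[i]}-\hat x_{[i]}). \tag{5}$$

Here $(\hat x_{[i]},v_{[i]})$ is the first element of the optimal nominal trajectory of the MPC problem in [1, Section 2]. That problem imposes $x_{[i]}-\hat x_{[i]}\in\mathbb Z_i$ and tightened constraints, which we take to be $(1-\theta_i)\mathbb Y_i$. Its costs and terminal set satisfy the standard conditions [1, Assumption 4], with the zero trajectory admissible at zero cost.

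**Proposition 1.** The controllers (5) make the origin of the network asymptotically stable. From every state at which the local problems are feasible, the constraints hold at all times and the state converges to zero.

*Proof.* Let $z\in\lambda\mathbb Z_i$ have gauge $\mu\le\lambda$. By homogeneity, $A_{ii}z+B_i\bar\kappa_i(z)+\mu\mathbb D_i\subseteq\mu\mathbb Z_i$. Adding $(\lambda-\mu)\mathbb D_i\subseteq(\lambda-\mu)\mathbb Z_i$ gives the same inclusion with $\lambda$ in place of $\mu$. Since $\mathbb W_i\subset\operatorname{int}\mathbb D_i$ and $\mathbb Z_i$ is bounded, there is $a<1$ such that

$$A_{ii}z+B_i\bar\kappa_i(z)+\lambda\mathbb W_i\subseteq a\lambda\mathbb Z_i\qquad\text{for all }i,\ \lambda\ge0,\ z\in\lambda\mathbb Z_i. \tag{6}$$

For $\lambda=1$, this makes the shifted nominal trajectory feasible at the next step. Hence the constraints hold, and the usual decrease of the cost gives $(\hat x_{[i]},v_{[i]})\to0$.

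By (6), $x_{[i]}^+\in A_{ii}\hat x_{[i]}+B_iv_{[i]}+a\mathbb Z_i$. The state therefore enters $\prod_i\mathbb Z_i$, which is a neighborhood of the origin. There the optimal nominal trajectories are zero, and (6) shows that the largest gauge contracts by the factor $a$ at each step. ∎

The hypothesis on subsystem $i$ involves only its own data and $\mathbb W_i$. Thus, as in [1], plugging in affects only the new subsystem and its successors, and unplugging needs no redesign.

## 5 Examples

We give three families of subsystems:

1. a low-order system, showing that both bounds in Theorem 1 are tight;
2. a cascade of tanks, on which offsets and higher order leave almost the same loss;
3. a large-scale system, showing that Theorem 2 is optimal for odd $k$.

Each has a single predecessor $x_{[j]}^+=u_{[j]}$, whose state is added to some coordinates of $x$.

We use the symmetrization argument of the polynomial method for Boolean functions [14].

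**Lemma 3.** Let $F:\{0,1\}^N\to[0,M]$ be a polynomial of degree at most $d$. Let $\varphi(\rho)=\mathbb E F(\zeta)$, where the bits $\zeta_t$ are independent and equal to one with probability $\rho$. Then $|\varphi'|\le d^2M$ on $[0,1]$. Moreover $\varphi'(0)=\sum_t(F(e_t)-F(0))$, where the $e_t$ are the unit vectors.

*Proof.* Write $F$ in multilinear form. Then $\varphi(\rho)=F(\rho\mathbf 1)$, which gives the formula for $\varphi'(0)$. Markov's inequality states that $\max|g'|\le2d^2\max|g|$ on $[0,1]$ for polynomials $g$ of degree at most $d$. Apply it to $\varphi-M/2$. ∎

For scalar coupling we will test policies on the signals $w(t-1)=\gamma\zeta_t$, $t\ge1$. Under a policy of order $r$, all states and inputs at time $t$ are then polynomials of degree at most $r$ in $\zeta_1,\dots,\zeta_t$.

### 5.1 A system with two states

For an integer $k\ge1$ and $\epsilon\in(0,1]$, consider

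$$x_1^+=\epsilon^{-1}(x_1-x_2-u_1+u_2)+w,\qquad x_2^+=x_2+u_1-u_3, \tag{7}$$

with $|w|\le\gamma$ and

$$\mathbb X=[-1,1]^2,\qquad \mathbb U=[-\epsilon,1]\times[-\epsilon,2]\times[-\tfrac1k,\tfrac1k].$$

Here $\nu=1$ and $\sigma=2/\epsilon$. The state $x_2$ is a reserve that must cover the demand $x_1$. It can be raised at once but lowered only slowly. One reserve serves many demands, whereas the LP builds a new reserve for each.

**Theorem 3.** For system (7), $\gamma^\star=\gamma_k^\star=1$ and $\gamma^{\rm LP}\le1/k+3\epsilon$. If an anchored policy of order $r$ tolerates $\gamma$, then

$$\gamma\le\epsilon+(r+1)^2(1/k+\epsilon).$$

*Proof.* On $\mathbb Z=[-1,1]\times[0,1-1/k]$ apply

$$u_1=(x_1-x_2)_+,\qquad u_2=(x_2-x_1)_+,\qquad u_3=\min\{x_2+u_1,\,1/k\}.$$

These inputs are admissible. They give $x_1^+=w$ and $x_2^+=(\max\{x_1,x_2\}-1/k)_+$. Hence $\mathbb Z$ is a tube for $\gamma=1$ and settles in $k$ steps. Larger values violate $\gamma\mathbb W\subseteq\mathbb X$.

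In any admissible step with $w=0$, the bounds $x_1^+\le1$ and $u_2\ge-\epsilon$ give

$$u_1\ge x_1-x_2-2\epsilon. \tag{8}$$

Suppose (2) is feasible, and take the trajectory of Lemma 1 starting at $(\gamma,0)$. By (8), $u_1(0)\ge\gamma-2\epsilon$. By (3), $\sum_t(-u_1(t))_+\le\epsilon$ and $\sum_t(u_3(t))_+\le1/k$. Therefore $0=\lim_tx_2(t)\ge\gamma-3\epsilon-1/k$.

For an anchored policy of order $r$, define

$$F(\zeta)=\frac1N\sum_{t=1}^N\zeta_t\,(u_1(t)+\epsilon).$$

This polynomial has degree at most $r+1$. The equation for $x_2$ gives $\sum_{t=1}^Nu_1(t)\le2+N/k$, so $0\le F\le2/N+1/k+\epsilon$. Let $x^0(t)\to0$ be the state for $w\equiv0$. For $\zeta=e_t$ one has $x(t)=x^0(t)+(\gamma,0)$. By (8),

$$\sum_t\big(F(e_t)-F(0)\big)\ge\gamma-\epsilon+\frac1N\sum_{t=1}^N\big(x_1^0(t)-x_2^0(t)\big).$$

Apply Lemma 3 and let $N\to\infty$. ∎

Letting $\epsilon\to0$ shows that the constant $k$ in Theorem 1(i) is exact. Taking instead $k\ge1/\epsilon$ gives $\gamma^\star/\gamma^{\rm LP}\ge\sigma/8$, so the linear growth in Theorem 1(ii) cannot be improved. With this choice, anchored policies of order $r$ lose at least $\sigma/(5(r+1)^2)$.

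### 5.2 A cascade of tanks

In (7) the loss is entirely due to anchoring. The affine policy that applies $u(0)=(1,1,0)$ and then $u=(0,1-x_1,0)$ keeps $x_2=1$ and tolerates $\gamma=1$. The next system does not allow such a reserve to be built in advance.

Let $n\ge3$ and $\sigma\ge1$, and put

$$h=n-2,\qquad \epsilon=1/\sigma,\qquad T=\sigma^{1/(n-1)},\qquad a_j=T^{-j}.$$

The states are a demand $\xi$ and the levels $x_0,\dots,x_h$ of tanks numbered from the top. Tank $j$ leaks the fraction $a_j$ of its content into the tank below, and a pump lifts the flow $f_j$ back. Below tank $h$ there is an unlimited reservoir. The pump flows add up to the demand. With inputs $u_0,\dots,u_h$,

$$\begin{aligned}
&\xi^+=u_0+w,\qquad f_j=u_j\ \ (j\in1:h),\qquad f_0=\xi-\textstyle\sum_{j=1}^hu_j,\\
&x_j^+=x_j+(f_j-a_jx_j)-(f_{j-1}-a_{j-1}x_{j-1}),\qquad j\in0:h,
\end{aligned} \tag{9}$$

where the last bracket is absent for $j=0$. All states and the inputs $u_1,\dots,u_h$ are constrained to $[-\epsilon,1]$. Moreover $|u_0|\le\epsilon$ and $w\in\gamma[-\epsilon,1]$.

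The asymmetry is $\sigma$, and $A$ is triangular and Schur stable. In the coordinates $s_j=x_0+\dots+x_j$ one has

$$s_j^+=s_j+f_j-a_jx_j. \tag{10}$$

Since $u_0$ sets the next demand, and hence the next $f_0$, the system is controllable in two steps.

**Theorem 4.** For system (9), $\gamma^\star=1$. If a policy of order $r$, anchored or not, tolerates $\gamma$, then

$$\gamma\le108\,n^7r^2\,\sigma^{-1+\frac1{n-1}}.$$

The proof is in Appendix B. Three states thus give an unbounded loss at every fixed order, and no exponent of $\sigma$ smaller than one is valid in all dimensions. For fixed $r$ and $n=\lceil\log_2\sigma\rceil+3$, Theorems 1(ii) and 4 agree up to powers of $\log\sigma$.

### 5.3 A large-scale system

We finally drop every restriction on the policy and restrict only the size of the set.

**Theorem 5.** For every $\eta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. For all $k\ge3$ and all even $N\ge N_0$ there is a subsystem satisfying Assumption 1, with $\nu=1$ and box constraints, such that:

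1. the number of states $n$, the number of inputs and the number of state constraints of its predecessor are $O(kN^3)$;
2. $\gamma^\star_k\ge1$;
3. if $\gamma>\dfrac{1+\eta}{1-\eta}\cdot\dfrac1{\lceil k/2\rceil}$, every polyhedral set $\mathbb Z\subseteq\mathbb X$ that is RCI for $\gamma\mathbb W$ has size at least $2^{cN}-3n-1$.

The construction and the proof are in Appendix C. For fixed odd $k$, Theorems 2 and 5 locate the threshold exactly. Polynomial size always reaches every fraction below $2/(k+1)$ of $\gamma^\star_k$, and it cannot guarantee any larger fraction.

**Remark 2.** Consider any robust MPC problem with fixed linear constraints in the state and the decision variables. If it is recursively feasible and enforces $\mathbb Y$, its feasibility region is RCI. Theorem 5 therefore bounds its number of inequalities. The proof also allows the input to depend on the current $w$, as in the distributed implementation of [1, Section 5].

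## 6 Conclusions

In this paper we determined the worst-case conservativeness of the local LP in [1]. It equals the settling time $k$ and, in fixed dimension, grows linearly with the asymmetry of the constraints. Policies of bounded order cannot lower the exponent of the asymmetry uniformly in the dimension. Tubes of polynomial size can improve $k$ to $(k+1)/2$ and, for odd $k$, no further.

Three questions remain open. For non-anchored policies in a fixed dimension $n\geq3$, the exponent of $\sigma$ is only located between $1-1/(n-1)$ and $1$. For even $k$, the best factor at polynomial size lies between $k/2$ and $(k+1)/2$. Finally, our proof of Theorem 5 needs asymmetric constraints, and we do not know the threshold for symmetric ones.

## Appendix A. Proof of Theorem 1

(i) For $\gamma'<\gamma_k^\star$, take $\mathbb D$ from Lemma 2. Each vertex of $\mathbb D$ is steered to zero in $k$ steps within $\theta\mathbb Y$. Divided by $k$, and together with the zero trajectory, these trajectories solve (2) for $\mathbb D/k$ with $\alpha=0$.

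(ii) For $\gamma'<\gamma^\star$, take $\mathbb D$ and its tube $\mathbb Z$ from Lemma 2. Put $d=n+m$ and $G=\sigma\sqrt{2\pi d}$. Since $\mathbb Y\subseteq\sigma(\mathbb Y\cap-\mathbb Y)$, John's theorem gives an ellipsoid $\mathcal E=\{R\eta:|\eta|\le1\}$ with $\mathcal E\subseteq\mathbb Y\subseteq\sigma\sqrt d\,\mathcal E$. Define the linear map $L(\lambda,\mu)=R^T(\lambda-A^T\mu,\,-B^T\mu)$.

**Step 1. A quadratic inequality.** Let $\mathbb Z'=\mathbb Z\ominus\mathbb D$. Each $x\in\mathbb Z'\oplus\mathbb D$ admits $u$ with $(x,u)\in\mathbb Y$ and $Ax+Bu\in\mathbb Z'$. From the identity

$$\lambda^Tx=(\lambda-A^T\mu)^Tx-\mu^TBu+\mu^T(Ax+Bu)$$

we obtain, for all $\lambda$ and $\mu$,

$$h_{\mathbb Z'}(\lambda)+h_{\mathbb D}(\lambda)\le\sigma\sqrt d\,|L(\lambda,\mu)|+h_{\mathbb Z'}(\mu). \tag{11}$$

Fix $e\in\mathbb D$, so that $h_{\mathbb D}(\lambda)\ge(e^T\lambda)_+$. Let $(\lambda,\mu)$ be a centered Gaussian vector with $\operatorname{Cov}\mu\preceq\operatorname{Cov}\lambda$. Then $\lambda$ is distributed as $\mu$ plus an independent centered vector, so Jensen's inequality gives $\mathbb Eh_{\mathbb Z'}(\mu)\le\mathbb Eh_{\mathbb Z'}(\lambda)$. Taking expectations in (11), and using $\mathbb E(e^T\lambda)_+=(\mathbb E(e^T\lambda)^2/2\pi)^{1/2}$, we get

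$$\mathbb E(e^T\lambda)^2\le G^2\,\mathbb E|L(\lambda,\mu)|^2.$$

This inequality is linear in the joint covariance, whose constraints are strictly satisfied by $\operatorname{diag}(2I,I)$. By semidefinite duality there is $P\succeq0$ such that

$$(e^T\lambda/G)^2+\lambda^TP\lambda\le|L(\lambda,\mu)|^2+\mu^TP\mu\qquad\text{for all }\lambda,\mu.$$

**Step 2. A summable trajectory.** By the last inequality, there is a matrix $\Theta$ of norm at most one with $(e^T\lambda/G,\,P^{1/2}\lambda)=\Theta\,(L(\lambda,\mu),\,P^{1/2}\mu)$ for all $\lambda,\mu$. The system

$$(\eta,s^+)=\Theta^T(v,s),$$

with scalar input $v$ and output $\eta$, has order $n$ and $\ell_2$ gain at most one. Put $(x,u)=R\eta$. Pairing the identity defining $\Theta$ with $(v,s)$ and comparing the coefficients of $\lambda$ and $\mu$ yields

$$x=ev/G+P^{1/2}s,\qquad Ax+Bu=P^{1/2}s^+.$$

Hence the response to an impulse of height $G$, from $s(0)=0$, is a nominal trajectory $y^e$ starting at $e$.

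A scalar discrete-time system of order at most $n$ and $\ell_2$ gain at most one has an impulse response of $\ell_1$ norm at most $2n+1$ [15]. Since $|R^Tc|\le1$ for each row $c^T$ of $C$, we obtain $\sum_t|c^Ty^e(t)|\le(2n+1)G$.

**Step 3. Feasibility of the LP.** Choose $e_1,\dots,e_n\in\mathbb D$ with maximal absolute determinant. By Cramer's rule, every $z\in\mathbb D$ equals $\sum_j\beta_je_j$ with $|\beta_j|\le1$. The trajectories $y^z=\sum_j\beta_jy^{e_j}$ tend to zero, vanish for $z=0$, and satisfy

$$\sum_t\max_{z\in\mathbb D}|c^Ty^z(t)|\le n(2n+1)G.$$

For any $\Lambda>n(2n+1)G$, the trajectories $y^z/\Lambda$ therefore solve (2) for $\mathbb D/\Lambda$, with $\alpha>0$ small and $k$ large. ∎

## Appendix B. Proof of Theorem 4

**Step 1. A tube for $\gamma=1$.** Let $\mathbb Z_0=\{0\le\xi\le1,\ x_j\ge0,\ \sum_jx_j\le1\}$. On this set define the nonnegative numbers

$$\tilde x_0=0,\qquad\tilde x_j=(1-a_j)x_j+a_{j-1}x_{j-1}\ \ (j\in1:h),\qquad\tilde x_{h+1}=1-\sum_{j=1}^h\tilde x_j.$$

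Choose $u_0=0$ and $f_j=\xi\tilde x_{j+1}$ for $j\in0:h$. These flows lie in $[0,1]$ and add up to $\xi$. The new levels $x_j^+=(1-\xi)\tilde x_j+\xi\tilde x_{j+1}$ are nonnegative and have sum at most one. Thus $\mathbb Z_0$ is RCI for $w\in[0,1]$.

By linearity, $\mathbb Z_0\oplus(-\epsilon\mathbb Z_0)$ is a tube for $w\in[-\epsilon,1]$. Since $\gamma\mathbb W\subseteq\mathbb X$ forces $\gamma\le1$, we have $\gamma^\star=1$.

**Step 2. Sparse pulses are treated almost like isolated ones.** Let a policy of order $r$ tolerate $\gamma$. We may assume $\gamma\ge n\epsilon$, since otherwise the bound holds. Apply $w(t-1)=\gamma\zeta_t$, set $\zeta_0=0$, and put $g_j=f_j+\epsilon$. Recalling that $f_0=x_0^+$, the constraints give

$$g_j(t)\ge0,\qquad\gamma\zeta_t\le\sum_{j=0}^hg_j(t)\le\gamma\zeta_t+n\epsilon. \tag{12}$$

Let $\theta_j(t)$ be the value of $g_j(t)$ for $\zeta=e_t$. Then $\sum_j\theta_j(t)\ge\gamma$.

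For an interval $I$ of positive times, let the bits be zero before $I$ and independent with mean $\rho$ on $I$. For $t\in I$, fixing $\zeta_t=1$ makes $g_j(t)$ a polynomial of degree at most $r$ in the earlier bits, with values in $[0,2\gamma]$. By Lemma 3, its mean differs from $\theta_j(t)$ by at most $2\gamma r^2\rho$. If $\zeta_t=0$, then $0\le g_j(t)\le n\epsilon$. Hence

$$|\mathbb Eg_j(t)-\rho\theta_j(t)|\le E:=2\gamma r^2\rho^2+n\epsilon. \tag{13}$$

**Step 3. Each pump needs the one below it.** While all bits are zero, (9) and (12) give $x_0^+\le n\epsilon$ and

$$x_j^+\le(1-a_j)x_j+a_{j-1}x_{j-1}+n\epsilon.$$

By induction, $a_jx_j\le(j+1)n\epsilon\le n^2\epsilon$ up to and including the first time $t_0$ of $I$.

Fix $j\in1:h$, let $I$ have length $\ell_j=\lfloor T^{j-1}/n\rfloor+1$, and write $G_i=\sum_{t\in I}g_i(t)$. Then

$$x_j(t_0)\le n^2\epsilon T^j\le n^3\epsilon T\ell_j,\qquad a_{j-1}s_{j-1}(t_0)\le(n-2)n^2\epsilon.$$

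By (10) and the state constraints, $s_{j-1}^+\le s_{j-1}+g_{j-1}$ and $x_{j-1}\le s_{j-1}+n\epsilon$. Since $(\ell_j-1)a_{j-1}\le1/n$, the leak into tank $j$ satisfies

$$\sum_{t\in I}a_{j-1}x_{j-1}(t)\le\ell_j\big((n-2)n^2+n\big)\epsilon+G_{j-1}/n.$$

On the other hand, summing (9) over $I$ gives

$$-\epsilon\le x_j(t_0+\ell_j)\le x_j(t_0)+G_j-G_{j-1}+\sum_{t\in I}a_{j-1}x_{j-1}(t)+\ell_j\epsilon.$$

Combining these estimates, for every realization of the bits,

$$(1-1/n)\,G_{j-1}\le G_j+2n^3\epsilon T\ell_j. \tag{14}$$

Let $N$ be a multiple of all the $\ell_j$, and let $\bar\theta_j$ be the average of $\theta_j(t)$ over $1:N$. Partition $1:N$ into intervals of length $\ell_j$. On each interval, in a separate experiment, take expectations in (14) and use (13). Averaging over the intervals gives

$$(1-1/n)\,\rho\bar\theta_{j-1}\le\rho\bar\theta_j+D,\qquad D:=2E+2n^3\epsilon T. \tag{15}$$

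**Step 4. The lowest pump is limited by the slowest leak.** Take $I=1:N$. Since $a_h=\epsilon T$, equation (10) and the state constraints give $G_h/N\le\epsilon+\epsilon T+2n/N$. By (13), $\rho\bar\theta_h\le D$ for large $N$.

Iterating (15), with $(1-1/n)^{-h}\le3$, yields $\rho\bar\theta_j\le3(h-j+1)D$. Summing over $j\in0:h$,

$$\rho\gamma\le\tfrac32n^2D\le6n^2r^2\gamma\rho^2+\tfrac92n^5\epsilon T.$$

The choice $\rho=1/(12n^2r^2)$ gives $\gamma\le108n^7r^2\epsilon T$, and $\epsilon T=\sigma^{-1+1/(n-1)}$. ∎

## Appendix C. Proof of Theorem 5

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that add up to it. We use the factorization argument of Yannakakis [16] and the following extension, by Braun and Pokutta, of a theorem of Rothvoss [17].

**Lemma 4** ([18, Theorems 2.8 and 3.1]). Fix $\eta\in(0,1)$. Let $M$ range over the perfect matchings of the complete graph on $N$ vertices, and $O$ over its vertex sets of odd cardinality. Let $\partial O$ be the set of edges leaving $O$. There is $c>0$ such that, for all large even $N$, the matrix with entries $|M\cap\partial O|-\eta$ has nonnegative rank at least $2^{cN}$.

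**Step 1. A Boolean encoding.** Let $b$ be the incidence vector of an edge set. For $a\in\{0,1\}^{N-1}$, set $a_0=0$, $a_N=1$ and $O(a)=\{i:a_i\ne a_{i-1}\}$. This parametrizes the odd sets. Consider the following conjunctions of literals:

- for each vertex, "all its edges are absent";
- for each two adjacent edges, "both are present";
- for each ordered pair $(i,i')$, and each assignment to $a_{i-1},a_i,a_{i'-1},a_{i'}$ giving $i\in O(a)$ and $i'\notin O(a)$, "the edge $ii'$ is present and this assignment holds".

Let $J$ be their number. They have $O(N^3)$ literals in total, and each contains a literal in $b$. Let $\phi_j(b)$ and $\psi_j(a)$ be the truth values of the two parts of conjunction $j$, an empty part being true.

If $b$ is a perfect matching $M$, then $\psi(a)^T\phi(b)=|M\cap\partial O(a)|\ge1$. Otherwise a conjunction of the first two kinds holds. Thus $\psi(a)^T\phi(b)\ge1$ for all $a$ and $b$.

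**Step 2. The subsystem.** The main state $z$ consists of a register $\xi=(\mu,\beta,\alpha^1,\dots,\alpha^{k-1})$ and slots $(d_s,c_s)\in\mathbb R\times\mathbb R^J$, $s\in1:k-1$. Here $\mu$ is a scalar, $\beta$ has the dimension of $b$, and each $\alpha^s$ has that of $a$. One can think of $d_s$ as a debt and of $c_s$ as coupons that can pay it. With inputs $v_0,\dots,v_{k-1}\in\mathbb R^J$, let $z^+=A_0z+B_0v+w$ stand for

$$\xi^+=w,\qquad(d_1,c_1)^+=(\mu,v_0),\qquad(d_{s+1},c_{s+1})^+=(d_s-\mathbf 1^Tv_s,\ c_s-v_s)\quad(s\in1:k-2).$$

Evaluate a positive literal as the corresponding register coordinate, and a negative literal as $\mu$ minus that coordinate. Let $G(z,v)$ stack the following linear forms:

- $l(\mu,\beta)-v_{0,j}$, for each literal $l$ in $b$ of conjunction $j$;
- $l(\mu,\alpha^s)-v_{s,j}$, for each $s\geq1$ and each literal $l$ in $a$ of conjunction $j$;
- $c_{s,j}-v_{s,j}$ and $d_s-\mathbf 1^Tv_s$, for all $s\geq 1$ and $j$;
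- the *load* $\mu+\sum_{s\geq1}(d_s-\mathbf 1^Tv_s)$.

Put $\epsilon=\eta/(6Jk^2)$. The subsystem has state $(z,e)$, input $(v,g,u')$ and dynamics

$$z^+=A_0z+B_0v+u'+w,\qquad e^+=G(z,v)-g.$$

Its constraints are, entrywise,

$$|z|\le2,\qquad|e|\le\epsilon,\qquad|v|\le1,\qquad|u'|\le\epsilon,\qquad-\epsilon\le g\le1+\epsilon.$$

The input matrix is surjective, so $\nu=1$. In every admissible step, the entries of $G$ lie in $[-2\epsilon,1+2\epsilon]$.

The set $\mathbb W$, which is also the state constraint of the predecessor, is defined by $\mu\le1$ and by $-\epsilon/4\le\xi_i\le\mu+\epsilon/4$ for the other register coordinates. Let $\mathbb W_0=\{0\le\xi_i\le\mu\le1\}$. Its vertices are zero and the Boolean *pulses* $(1,b,a^1,\dots,a^{k-1})$. If $\mathbb Q$ is the cube of half-width $\epsilon/2$ in the register coordinates, then $\mathbb W_0\subseteq\mathbb W\subseteq\mathbb W_0\oplus\mathbb Q$. Item 1 follows by counting.

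**Step 3. A tube for $\gamma=1$.** Call a state *pure* if $e=0$, the register is a vertex of $\mathbb W_0$, the slots are Boolean, and at most one debt equals one, in which case its coupons equal $\phi(b')$ for some $b'$.

If the register is zero, use $v=0$. If it holds a pulse, use $v_0=\phi(b)$. In that case, if some $d_s=1$, choose $j$ with $\psi_j(a^s)\phi_j(b')=1$ and let $v_s$ be the $j$th unit vector. Set all other $v_s$ to zero.

All entries of $G$ are then zero or one. With $g=G$ and $u'=0$, the successor is pure for every vertex $w$ of $\mathbb W_0$. For $w\equiv0$, the state vanishes after $k$ steps. Hence the convex hull $\mathbb Z_0$ of the pure states is a tube for $\mathbb W_0$ that settles in $k$ steps.

A perturbation $z'\in\mathbb Q$ is cancelled in one step by using $u'=-A_0z'$ and adding $G(z',0)$ to $g$. Both corrections have entries of modulus at most $\epsilon$. Thus $\mathbb Z_0\oplus\mathbb Q$ proves item 2.

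**Step 4. Unpaid debts persist.** Let $\mathbb Z\subseteq\mathbb X$ be RCI for $\gamma\mathbb W$, with size $R<2^{cN}-3n-1$. All steps below use inputs that keep the state in $\mathbb Z$, and distances are entrywise. Put $\tau=6J\epsilon$ and define the linear functions of the state

$$\Delta_s(a)=d_s-\psi(a)^Tc_s.$$

Suppose the register is within $\epsilon$ of zero, or of $\gamma$ times a pulse with $a^s=a$. If $\psi_j(a)=0$, some literal of conjunction $j$ has value at most $2\epsilon$, so $v_{s,j}\le4\epsilon$. For the other indices, $v_{s,j}\le c_{s,j}+2\epsilon$. Consequently

$$d_s-\mathbf 1^Tv_s\ge\Delta_s(a)-\tau,\qquad\Delta_{s+1}^+(a)\ge\Delta_s(a)-\tau, \tag{16}$$

the second inequality being for $s\le k-2$. Similarly, if the register is within $\epsilon$ of $\gamma(1,b,\dots)$, then

$$d_1^+\ge\gamma-2\epsilon,\qquad c_1^+\le\gamma\phi(b)+5\epsilon\mathbf 1. \tag{17}$$

**Step 5. A small set contains a state with many unpaid debts.** Let $h=\lfloor(k-1)/2\rfloor$. We claim that for each $i\in0:h$ there are a state in $\mathbb Z$ and Boolean vectors $\bar a^s$ such that

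$$\|\xi\|_\infty\le\epsilon,\qquad\Delta_s(\bar a^s)\ge(1-\eta)\gamma-s\tau\quad\text{for all odd }s<2i. \tag{18}$$

For $i=0$, apply $w=0$ at any state of $\mathbb Z$.

Suppose (18) holds for some $i<h$. For each perfect matching $b$, apply $\gamma$ times a pulse containing $b$ and having $a^{s+1}=\bar a^s$ for odd $s<2i$. Then apply $w=0$. By (16) and (17), the resulting state $x^b\in\mathbb Z$ lies in the polyhedron

$$\Pi=\big\{\|\xi\|_\infty\le\epsilon,\ \ d_1\ge\gamma-2\epsilon,\ \ \Delta_{s+2}(\bar a^s)\ge(1-\eta)\gamma-(s+2)\tau\ \text{ for odd }s<2i\big\}.$$

Its first slot satisfies $c_1^b\le\gamma\phi(b)+5\epsilon\mathbf 1$. The polyhedron $\Pi$ does not depend on $b$ and has at most $2n$ inequalities.

Consider the affine functions $F_a=\psi(a)^T(c_1-5\epsilon\mathbf 1)-\eta\gamma$, and suppose that all of them are nonnegative on $\mathbb Z\cap\Pi$. By Farkas' lemma, each is a nonnegative combination of the constant one and the at most $R+2n$ slacks describing $\mathbb Z\cap\Pi$. Fix auxiliary variables for each $x^b$. Then the matrix $F_a(x^b)$ has nonnegative rank at most $R+2n+1$. However,

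$$\gamma\big(\psi(a)^T\phi(b)-\eta\big)=F_a(x^b)+\psi(a)^T\big(\gamma\phi(b)+5\epsilon\mathbf 1-c_1^b\big),$$

and the last term has nonnegative rank at most $J\le n$. This contradicts Lemma 4.

Hence $F_a<0$ at some point of $\mathbb Z\cap\Pi$, for some $a$. At that point $\Delta_1(a)\ge(1-\eta)\gamma-\tau$. Together with the inequalities of $\Pi$, this is (18) for $i+1$.

**Step 6. The load is too large.** Start from the state in (18) with $i=h$. Apply $\gamma$ times a pulse with $a^{s+1}=\bar a^s$ for odd $s<2h$, and examine the load in the following step.

We have $\mu\ge\gamma-\epsilon$. By (16), each of the slots $2,4,\dots,2h$ contributes at least $(1-\eta)\gamma-k\tau$. Every other slot contributes at least $-2\epsilon$. Since the load is at most $1+2\epsilon$,

$$(h+1)(1-\eta)\gamma\le1+hk\tau+(2k+3)\epsilon\le1+k^2\tau=1+\eta.$$

As $h+1=\lceil k/2\rceil$, this proves item 3. ∎
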